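# The Sharp Cost of Secure Histogram Estimation over a Non-Coherent Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ devices, each holding one of $d$ items, that transmit over a non-coherent Rayleigh fast-fading multiple access channel and share no secret keys. An access point must recover the exact histogram of the items and learn nothing else. Majority vote compressed sensing (MVCS) was proposed for this task with a bound of $\mathcal O(n^4\log d)$ channel uses. We prove that the minimum number of channel uses is
$$(1+o(1))\,n\max\Big\{\frac{6}{\pi^2}\ln n,\ \frac{\ln d}{\ln\ln n}\Big\},$$
uniformly in $d\ge2$ and at every fixed signal-to-noise ratio (SNR). The upper bound is attained by random codewords whose pulse energies form a geometric staircase. The lower bound covers all perfectly secure schemes, including those with a different randomized encoder at each device, and its first term holds even with unlimited power. Secure schemes without private randomness, MVCS among them, need $\Omega(n^2)$ channel uses.

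## I. Introduction

Over-the-air computation (AirComp) uses the superposition of simultaneous transmissions to deliver a function of distributed data to an access point (AP). Its non-coherent form encodes data in signal energy and therefore needs no phase synchronization. Superposition can also provide security, since the AP cannot tell which device supplied the energy it receives.

Hellström, Jeong, Özgür, Fodor and Fischione [1] use this property for histogram estimation. Their MVCS scheme recovers the exact histogram without keys in $\mathcal O(n^4\log d)$ channel uses, subject to a conjecture on a correlation parameter. Their experiments show growth between $n^2$ and $n^3$. Digital secure aggregation uses $\mathcal O(n^2\log d)$ bits and requires keys [2]. The group testing scheme of [3] uses $\mathcal O(n\log d)$ channel uses but, as explained in [1], estimates the support of the histogram.

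These results concern particular schemes. We ask what the channel itself requires: *how many channel uses are needed if the received signal must determine the histogram and reveal nothing more?* We show that the threshold is
$$T_0\triangleq n\max\Big\{\frac{6}{\pi^2}\ln n,\ \frac{\ln d}{\ln\ln n}\Big\}.\tag{1}$$

The strongest baseline we know combines existing ideas. The devices append random tags to their items and use a common codebook, as in unsourced random access [4], and the AP decodes by group testing. Even on a noiseless OR channel, finding $n$ codewords among polynomially many, say $M$, takes asymptotically $\max\{n\ln n/\ln^22,\ n\log_2(M/n)\}$ tests [5]. The first term of (1) is smaller by a factor of about $3.4$, and the second by a factor of order $\ln\ln n$. Related work bounds the error of approximate type recovery [6] and the bit cost of histogram aggregation over noiseless links [7]. We know of no converse for the present problem.

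Several of our ingredients have precedents. Multiple power levels are classical in ALOHA [8], and tests that return the strongest contribution are studied in tropical group testing [9]. Security from anonymity goes back to [10]. Our converse follows the strategy of finding disguised items in group testing [5], [11], although here disguise is only probabilistic and the AP needs only a count. The constant $\pi^2/6$ has appeared as a Fisher information for approximate counting [12] and for occupancy-based AirComp [13]. Here it is the exponent of the probability that a whole codeword is concealed. The factor $\ln\ln n$ comes from the double-logarithmic capacity of non-coherent fading [14].

Our contributions are the following.

- We construct a perfectly secure scheme whose error vanishes with $(1+\gamma)T_0$ channel uses, for any fixed $\gamma>0$ (Theorem 3).
- We prove that every perfectly secure scheme with $(1-\gamma)T_0$ channel uses has error at least $\gamma-o(1)$ (Theorem 4).
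- For $d=2$, we show that $2n$ channel uses suffice with keys or without security, while a secure scheme without private randomness needs $\Omega(n^2)$ (Section V).

## II. Background

### A. The Non-Coherent Channel

We use the wireless multiple access channel (W-MAC) of [1] with unit noise variance. A channel use is called a *slot*.

**Definition 1 (W-MAC).** In slot $t\in[T]$, the AP receives
$$y[t]=\sum_{i=1}^n l_ih_i[t]a_i[t]+z[t],$$
where all $h_i[t]\sim\mathcal{CN}(0,\sigma_h^2)$ and $z[t]\sim\mathcal{CN}(0,1)$ are independent and unobserved. Device $i$ knows its large-scale coefficient $l_i$ and chooses the symbols $a_i[t]$.

Only the energies $v_i[t]\triangleq l_i^2\sigma_h^2|a_i[t]|^2$ matter, so we call $v_i\in\mathbb R_+^T$ the *codeword* of device $i$. Given the codewords, $y$ has density
$$f_S(y)=\prod_t\frac{e^{-|y[t]|^2/S[t]}}{\pi S[t]},\qquad S\triangleq1+\sum_iv_i .$$
The variables $\xi[t]\triangleq|y[t]|^2/S[t]$ are i.i.d. standard exponentials, independent of the codewords.

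### B. Two Probabilistic Tools

**Theorem 1 (Negative association).** Let $X$ consist of independent blocks, each a single random variable or a uniformly random permutation of a fixed real vector. If $\phi_1,\dots,\phi_m$ are nonnegative nondecreasing functions of disjoint sets of coordinates of $X$, then $\mathbb E\prod_k\phi_k\le\prod_k\mathbb E\phi_k$.

*Proof.* See [15]. ∎

**Theorem 2 (Efron–Stein inequalities).** Let $H$ be a bounded function of independent variables $X=(X_k)$. Let $H'_k$ be its value after $X_k$ is resampled, and put $V^+\triangleq\sum_k\mathbb E[(H-H_k')_+^2\mid X]$. Then $\operatorname{Var}H\le\mathbb EV^+$, and for $q\ge2$,
$$\|(H-\mathbb EH)_+\|_q^2\le3q\|V^+\|_{q/2}.$$

*Proof.* See [16, Theorem 2] and the Efron–Stein inequality recalled there. ∎

## III. Staircase Coding

### A. System Model and Assumptions

Device $i$ holds an item $x_i\in[d]$. All parties, including the AP, know a random seed that is independent of the items. In MVCS, the seed is the measurement matrix. There is no feedback.

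**Definition 2 (Secure scheme).** For each value of the seed, a *scheme* specifies a decoder and laws $\mu_{i,x}$ on $\mathbb R_+^T$. The devices independently draw $v_i\sim\mu_{i,x_i}$. The *error* of the scheme is the maximum over $(x_1,\dots,x_n)$ of the probability of decoding a wrong histogram. The scheme is *secure* if, for each seed, the law of $y$ depends on the items only through their histogram.

As in [1, Proposition 1], the power constraint is an average that includes the seed. We require $\mathbb Ev_i[t]\le\rho_i$ for every slot and item, where $\rho_i$ is the SNR of device $i$. We assume only that $n^{-1/2}\le\rho_i\le n^{C_0}$ for a constant $C_0$. Limits are taken as $n\to\infty$, and all $o(1)$ terms are uniform in $d$ and in the scheme.

### B. Transmitter Baseband

Let $T\ge T_0$ and define
$$\ell=\ln\ln n,\quad G=e^{\ell^3},\quad K=\Big\lfloor\frac{\ln n}{2\ell^3}\Big\rfloor,\quad B=\Big\lceil\frac{nK}{\ell}\Big\rceil,\quad\delta=\frac nB,\quad\tau=\frac Tn .$$
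Then $G^K\le\sqrt n$, $\ \ell\ge\delta K\to\infty$, $\ \ln(1/\delta)=(1-o(1))\ell$, and $T/B\to\infty$.

Divide the slots into $\lfloor T/B\rfloor$ blocks of length $B$ and ignore the remainder. In each block, independently, a *staircase codeword* is a uniformly random permutation of
$$(G^K,G^{K-1},\dots,G,0,\dots,0).$$
The entry $G^{K+1-r}$ is a *pulse of rank $r$*. The seed consists of $dn^3$ independent staircase codewords, indexed by $[d]\times[n^3]$. Device $i$ privately draws a uniform tag in $[n^3]$ and sends the codeword indexed by its item and tag.

**Proposition 1.** Staircase coding is secure and satisfies the power constraint.

*Proof.* Given the seed, $\mu_{i,x}$ does not depend on $i$. Hence the law of $\sum_iv_i$ depends only on the histogram. Moreover, $\mathbb Ev_i[t]\le2G^K/B\le n^{-1/2}$ for large $n$. ∎

### C. Receiver Baseband

Slot $t$ has *reading* $r\in[K]$ if
$$G^{K+1/2-r}<|y[t]|^2\le G^{K+3/2-r},$$
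and it has no reading if there is no such $r$. A codeword *explains* a slot if it has a pulse there whose rank equals the reading. The AP selects $n$ distinct codebook indices whose codewords together explain the most slots, and outputs the histogram of their items.

The tags are distinct with probability at least $1-1/n$, and we condition on this event. The transmitted codewords are then i.i.d. and independent of the rest of the codebook.

Call slot $t$ *clean* if it holds at most $G^{1/4}-1$ transmitted pulses and $G^{-1/4}\le\xi[t]\le G^{1/4}$. The reading of a clean slot is the smallest rank present, and an empty clean slot has no reading. A transmitted pulse is *visible* if its slot is clean and every other pulse there has larger rank. Let $V_i$ be the number of visible pulses of device $i$.

**Lemma 1.** Let $T\ge(1+\gamma)T_0$. For each sufficiently small $\varepsilon>0$ there is $c>0$ such that, with probability $1-o(1)$:

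1. $V_i>\varepsilon\tau$ for all $i$;
2. $V_i>(1-\varepsilon)\tau$ for all but $n^{1-c}$ devices;
3. at most $TG^{-1/5}$ slots are not clean.

*Proof.* A slot holds at most $\ell$ pulses on average. By Markov's inequality, it is unclean with probability $\mathcal O(\ell G^{-1/4})$, even given one device's codeword. A second application of Markov's inequality proves 3.

Condition on $v_i$. Since $\delta r\le\ell$, a pulse of rank $r$ is visible with probability at least
$$(1-r/B)^{n-1}-\mathcal O(\ell G^{-1/4})=(1-o(1))e^{-\delta r}.$$
Its invisibility is a nondecreasing function of the other devices' energies in its slot and of the indicator that $\xi[t]$ is out of range. Fix $\theta>0$ and put $\kappa=1-e^{-\theta}$. Theorem 1 and a Riemann sum give
$$-\ln\mathbb Ee^{-\theta V_i}\ \ge\ -\Big\lfloor\frac TB\Big\rfloor\sum_{r=1}^K\ln\big(1-(1-o(1))\kappa e^{-\delta r}\big)\ \ge\ \tau\big(\operatorname{Li}_2(\kappa)-o(1)\big),$$
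where $\operatorname{Li}_2(\kappa)=-\int_0^\infty\ln(1-\kappa e^{-u})\,du=\sum_{k\ge1}\kappa^k/k^2$.

Since $\operatorname{Li}_2(1)=\pi^2/6$, we can take $\theta$ large and then $\varepsilon$ small so that
$$\operatorname{Li}_2(\kappa)-\theta\varepsilon>\frac{\pi^2}{6(1+\gamma/2)}.$$
The Chernoff bound gives $\Pr(V_i\le\varepsilon\tau)=o(1/n)$, which proves 1.

For 2, take $\theta=\varepsilon$ and use $\operatorname{Li}_2(\kappa)\ge\varepsilon-\varepsilon^2/2$. This gives $\Pr(V_i\le(1-\varepsilon)\tau)\le e^{-\tau(\varepsilon^2/2-o(1))}\le n^{-2c}$ for some $c>0$. Markov's inequality finishes the proof. ∎

**Theorem 3.** Fix $\gamma>0$. If $T\ge(1+\gamma)T_0$, staircase coding has error $o(1)$.

*Proof.* Choose $\varepsilon$ as in Lemma 1, with $1-2\varepsilon>1/(1+\gamma)$. Condition on transmitted codewords and an output for which that lemma holds.

After a decoding error, some set $J$ of $j\ge1$ transmitted codewords can be replaced by a set $J'$ of $j$ untransmitted ones without reducing the number of explained slots. Let $a$ be the number of slots explained by $J$ and by no other transmitted codeword. Then $a\ge\sum_{i\in J}V_i\ge\varepsilon j\tau$. The other $n-j$ transmitted codewords leave at most $a+TG^{-1/5}$ readings unexplained, and $J'$ must explain $a$ of them.

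A fixed assignment of $a$ slots to members of $J'$ succeeds with probability at most $(B-K)^{-a}\le(2/B)^a$. Thus $J'$ can replace $J$ with probability at most
$$\binom{a+\lfloor TG^{-1/5}\rfloor}{a}\Big(\frac{2j}B\Big)^a\le\Big[2e\delta\Big(\frac jn+\frac{G^{-1/5}}\varepsilon\Big)\Big]^a.\tag{2}$$

If $j\le nG^{-1/5}$, the bracket is at most $G^{-1/5}$, so (2) is at most $e^{-\varepsilon j\tau\ell^3/5}$. Otherwise $n^{1-c}=o(j)$, so $a\ge(1-2\varepsilon)j\tau$, and the bracket is at most $6\delta$. In both cases, (2) is at most $e^{-(1-2\varepsilon-o(1))j\tau\ell}$.

The number of pairs $(J,J')$ of size $j$ is at most
$$(n^4d)^j\le\exp\big[\big(\tfrac1{1+\gamma}+o(1)\big)j\tau\ell\big].$$
The union bound over all $j\ge1$ is therefore $o(1)$. ∎

**Remark 1.** If $\ln d=o(\ell\ln n)$, the AP can simply keep every codeword that explains more than $\varepsilon\tau$ slots. All transmitted codewords pass by Lemma 1. Any other passes with probability at most $(2e\delta/\varepsilon)^{\varepsilon\tau}=o(1/(dn^3))$. For $d$ polynomial in $n$, the threshold is thus attained in polynomial time.

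## IV. A Matching Lower Bound for Secure Schemes

The main task is to prove the first term of (1). We show that, below this threshold, many devices could change their items without changing the output. A device might try to prevent this by reserving slots for itself, but security will imply that such slots barely depend on its item.

Until Theorem 4, we fix the seed, use only the items $1$ and $2$, and assume $T\le n\ln n$. No power constraint is imposed. We write $v_{i,x}$ for a sample from $\mu_{i,x}$, and $\bar u[t]\triangleq\min\{u[t],1\}$.

### A. Security and the Noise Floor

**Lemma 2 (Exchange identity).** A secure scheme satisfies
$$\mu_{i,1}*\mu_{j,2}=\mu_{i,2}*\mu_{j,1}\quad\text{for all }i,j.\tag{3}$$

*Proof.* The characteristic function of $y$ at $\eta\in\mathbb C^T$ is
$$e^{-\sum_ts[t]}\prod_k\mathbb Ee^{-\langle s,v_{k,x_k}\rangle},\qquad s[t]=|\eta[t]|^2/4.$$
It is unchanged when devices $i\neq j$ swap items. All factors are positive, so those of the other devices cancel. Uniqueness of Laplace transforms gives (3). The case $i=j$ is trivial. ∎

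The next lemma uses a few devices to raise the noise floor.

**Lemma 3.** There are numbers $b_t\ge1$, a set $\mathcal J$ of at most $4n/\ln n$ devices, and items for these devices such that:

1. $\sum_{i,x}\mathbb E\min\{v_{i,x}[t]/b_t,1\}\le\ln^3n$ for every $t$;
2. with probability $1-o(1)$, we have $1+\sum_{i\in\mathcal J}v_i[t]\ge b_t$ for every $t$.

*Proof.* Let $b_t\ge1$ be the smallest number satisfying 1. If $b_t=1$, then 2 is automatic in slot $t$. Otherwise equality holds in 1, by continuity.

Independently put each device in $\mathcal J$ with probability $2/\ln n$, and give it a uniform item. If $b_t>1$, then $X=\sum_{i\in\mathcal J}\min\{v_i[t]/b_t,1\}$ is a sum of independent $[0,1]$ variables with total mean $\ln^2n$. Hence $\Pr(X<1)\le e\,\mathbb Ee^{-X}\le e^{1-(\ln^2n)/2}$. The size bound holds with probability at least $1/2$. A union bound over $t$ and averaging give a suitable fixed choice. ∎

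After coordinate $t$ is divided by $b_t$, we can work in the following setting, which is in force through Proposition 2. Fix $\beta>0$ and $\varepsilon\in(0,1/6)$. There are $N\in[\beta n,n]$ devices and unit noise, identity (3) holds, and
$$\sum_{i,x}\mathbb E\bar v_{i,x}[t]\le\ln^3n\ \text{ for all }t,\qquad T\le(1-6\varepsilon)\frac6{\pi^2}N\ln n.\tag{4}$$

Put $L=\ln^7n$ and call $v$ *light* if $\|\bar v\|_1\le L$. Define $v^\circ=v$ if $v$ is light and $v^\circ=0$ otherwise. The *frequent slots* of device $i$ are
$$F_i\triangleq\{t:\mathbb E\bar v_{i,1}[t]+\mathbb E\bar v_{i,2}[t]>n^{-1/3}\}.$$
For a codeword $v$ of device $i$, let $\tilde v$ be $v^\circ$ with the coordinates in $F_i$ set to zero. By (4), a uniformly random device $i$ satisfies
$$\mathbb E\|\bar v_{i,x}\|_1=\mathcal O(\ln^4n),\qquad\Pr(v_{i,x}\text{ is not light})=o(1),\qquad\mathbb E|F_i|=\mathcal O(n^{1/3}\ln^4n).\tag{5}$$

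### B. Concealing a Codeword

For $u\in\mathbb R_+^T$ and $S\in[1,\infty)^T$, define
$$w(u,S)\triangleq\prod_t\frac{S[t]}{S[t]+u[t]},\qquad\psi(u,S,\xi)\triangleq\exp\Big(-\sum_t\frac{\xi[t]u[t]}{S[t]}\Big).$$
Both lie in $[0,1]$ and increase with $S$, and $\mathbb E_\xi\psi=w$. Direct substitution gives
$$f_{S+u}(y)\,\psi(u,S,\xi)=f_S(y)\,w(u,S)\qquad\text{when }\xi[t]=\frac{|y[t]|^2}{S[t]+u[t]}.\tag{6}$$
Thus the outputs with and without the extra energy $u$ can be coupled to agree with probability at least $w(u,S)$.

**Lemma 4.** Let $0\le z\le S-1$ and $\sigma=\sum_t\bar u[t]z[t]/S[t]$. Then
$$w(u,S-z)\ge(1-\sigma)w(u,S).$$
If also $\max_t\xi[t]\le L$ and $\psi(u,S,\xi)\ge e^{-L}$, then
$$\psi(u,S-z,\xi)\ge(1-2L\sigma)\psi(u,S,\xi).$$

*Proof.* It suffices to add the relative losses of the individual factors, so we omit $t$. For $w$, the loss is $uz/(S(S-z+u))\le\bar uz/S$.

For $\psi$, the loss is at most $\min\{1,\xi uz/(S(S-z))\}$. This is at most $Luz/S$. It is also at most the convex combination of its two arguments with weights $z/S$ and $1-z/S$, which equals $(1+\xi u/S)z/S\le(1+L)z/S$. Together these bounds give $2L\bar uz/S$. ∎

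Group testing converses use the FKG inequality at this point. It does not apply here, because a device chooses only one of many incomparable codewords. We use the following substitute.

Call a bounded function $\phi\ge0$ of independent variables $(\zeta_j)$ *$D$-self-bounded* if there are functions $\phi^{-j}$, not depending on $\zeta_j$, such that
$$0\le\phi^{-j}\le\phi,\qquad\sum_j(\phi-\phi^{-j})\le D\phi .$$

**Lemma 5.** Let $\phi$ be $D$-self-bounded. Let $I_j=I_j(\zeta_j)$ be indicators with means $p_j\le p$, and put $I=\sum_jI_j$ and $\lambda=\sum_jp_j$. Then $\phi\mathbf 1\{I\ge1\}$ is $(D+1)$-self-bounded, and
$$\mathbb E[\phi\mathbf 1\{I\ge1\}]\ge\big(1-(1+p)^{D+1-\lambda/p}\big)\mathbb E\phi .$$

*Proof.* For the first claim, use $\phi^{-j}\mathbf 1\{I-I_j\ge1\}$. At most one $j$ changes the indicator.

Let $a_k=\mathbb E[\phi\mathbf 1\{I=k\}]$. By independence,
$$\begin{aligned}(k+1)a_{k+1}&=\sum_j\mathbb E[\phi I_j\mathbf 1\{I-I_j=k\}]\ge\sum_jp_j\mathbb E[\phi^{-j}\mathbf 1\{I-I_j=k\}]\\&\ge\sum_jp_j\mathbb E[\phi^{-j}(1-I_j)\mathbf 1\{I=k\}]\ge(\lambda-(D+k)p)\,a_k .\end{aligned}$$
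We may assume that $m=\lfloor\lambda/p-D\rfloor\ge1$, since otherwise the claim is trivial. Induction gives $a_k\ge\binom mkp^ka_0$ for $k\le m$. Hence $\mathbb E\phi\ge(1+p)^ma_0$. ∎

We now give the devices i.i.d. random items. Write $\zeta_i=(x_i,v_i)$ and $S_{-i}=1+\sum_{j\ne i}v_j^\circ$. The next lemma is the source of the constant $\pi^2/6$.

**Lemma 6.** For large $n$, there are a value $\Pr(x_i=1)\in[\varepsilon,1-\varepsilon]$ and a set $\mathcal H\subset\mathbb R_+^T$ such that:

1. for each $x$ and a uniformly random $i$, $\Pr(\tilde v_{i,x}\in\mathcal H)\ge\varepsilon/2$;
2. for every $u\in\mathcal H$, every $i$, and every $L$-self-bounded function $\phi$ of $(\zeta_j)_{j\ne i}$,
$$\mathbb E[\phi\,w(u,S_{-i})]\ge2n^{-1+\varepsilon}\,\mathbb E\phi .$$

*Proof.* The *clocks* of a vector $u$ are independent exponential variables $s_t$ of rates $u[t]$, with $s_t=\infty$ if $u[t]=0$. They satisfy
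$$w(u,S)=\mathbb E_s\prod_t\big(1-e^{-s_tS[t]}\big).\tag{7}$$

*Choice of the item distribution.* For $\alpha\in[0,1]$, define
$$\lambda_t^\alpha(s)=\sum_i\mathbb E\big[\alpha(1-e^{-s\tilde v_{i,1}[t]})+(1-\alpha)(1-e^{-s\tilde v_{i,2}[t]})\big],$$
$$g(\lambda)=-\ln\big(1-e^{-(1-2\varepsilon)\lambda}\big)+(\ln n)\,\mathbf 1\{\lambda<\ln^{-2}n\}.$$
The *weight* of a clock vector is $\sum_{t:s_t<\infty}g(\lambda_t^\alpha(s_t))$. Let $W_x(\alpha)$ be the expected weight of the clocks of $\tilde v_{i,x}$, for uniform $i$.

The continuous function $\lambda_t^\alpha$ is the weighted sum of the distribution functions of these clocks in slot $t$. By a change of variables and (4),
$$\begin{aligned}\alpha W_1(\alpha)+(1-\alpha)W_2(\alpha)&=\frac1N\sum_t\int_0^\infty g(\lambda_t^\alpha(s))\,d\lambda_t^\alpha(s)\\&\le\frac TN\Big(\frac{\pi^2}{6(1-2\varepsilon)}+\frac1{\ln n}\Big)\le(1-3\varepsilon)\ln n,\end{aligned}$$
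where $0\cdot\infty=0$.

It follows that the two sets $\{\alpha:W_x(\alpha)\le(1-3\varepsilon)\ln n\}$ cover $[0,1]$, with the first containing $1$ and the second containing $0$. Both are closed by Fatou's lemma, since $g$ is lower semicontinuous. By connectedness they share a point $\alpha$. Fix this point and set $\Pr(x_i=1)=\varepsilon+(1-2\varepsilon)\alpha$.

*Proof of 1.* Let $U(s)=\{t:s_t\le\ln^2n\}$. Call $s$ *favorable* if its weight is at most $(1-2\varepsilon)\ln n$ and $|U(s)|\le L$. For the clocks of $\tilde v_{i,x}$ with $i$ uniform, (5) gives $\mathbb E|U(s)|=\mathcal O(\ln^6n)$. By Markov's inequality, these clocks are favorable with probability at least $\varepsilon-o(1)$. Let $\mathcal H$ consist of the vectors whose clocks are favorable with probability at least $\varepsilon/3$. Then 1 follows.

*Proof of 2.* Fix a favorable $s$. The factors in (7) with $t\notin U(s)$ have product at least $1/2$. For $t\in U(s)$, let device $j\ne i$ *cover* $t$ with probability $1-e^{-s_t\tilde v_j[t]}$, using independent coins that we append to $\zeta_j$. Given the codewords, the product of the remaining factors is at least the probability that all of $U(s)$ is covered.

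By the definition of $F_j$, device $j$ covers $t$ with probability at most $n^{-1/3}\ln^2n\le p\triangleq n^{-1/4}$. These probabilities sum to at least $(1-2\varepsilon)\lambda_t^\alpha(s_t)-p$. Also, $\lambda_t^\alpha(s_t)\ge\ln^{-2}n$, because the weight is less than $\ln n$.

Apply Lemma 5 to the slots of $U(s)$ in turn, always with $D\le2L$. Slot $t$ contributes a factor of at least
$$1-e^{-(1-n^{-1/5})(1-2\varepsilon)\lambda_t^\alpha(s_t)}\ge(1-n^{-1/5})\,e^{-g(\lambda_t^\alpha(s_t))}.$$
The product of these factors is at least $n^{-1+2\varepsilon}/2$. Averaging over $s$ gives $\mathbb E[\phi w]\ge(\varepsilon/12)n^{-1+2\varepsilon}\mathbb E\phi$, which proves 2. ∎

### C. Changing One Item

We keep the item distribution of Lemma 6 and use security to couple the two codewords of a device. Fix $i$ and draw $j$ uniformly from $[N]$. Given $j$, identity (3) lets us glue two independent pairs along their common sum:
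$$(u_1,z_2)\sim\mu_{i,1}\otimes\mu_{j,2},\qquad(u_2,z_1)\sim\mu_{i,2}\otimes\mu_{j,1},\qquad u_1+z_2=u_2+z_1 .$$
Let $\pi_i$ be the law of $(u_1,u_2)$. Put $u_0=\min\{u_1,u_2\}$ coordinatewise, $\Delta_x=u_x-u_0$, and $x'=3-x$. Then $\Delta_x\le\min\{u_x,z_x\}$. Since $(j,z_{x'})$ is independent of $u_x$, (4) gives
$$\mathbb E\big[\bar\Delta_{x'}[t]\mid u_x\big]\le(\ln^3n)/N.\tag{8}$$
Thus the energy added by a change of item is spread thinly over the slots.

For a fixed pair $(u_1,u_2)$, define
$$w_x=w(\Delta_x,S_{-i}+u_0),\qquad m_x=\mathbb Ew_x,\qquad m_{12}=\mathbb E[w_1w_2],$$
where the expectations are over the other devices. Call the pair *good* for $i$ if $u_1,u_2$ are light and
$$\min\{m_1,\ m_2,\ m_{12}/m_1,\ m_{12}/m_2\}\ge n^{-1+\varepsilon}.\tag{9}$$

**Lemma 7.** For large $n$, $\ m\triangleq\sum_i\pi_i(\text{good})\ge\varepsilon^2N/5$.

*Proof.* Draw $i$ uniformly as well. Form $\tilde u_1$ using $F_i$, and $\tilde z_2$ using $F_j$. Since $(i,u_1)$ and $(j,z_2)$ are independent, both vectors lie in $\mathcal H$ with probability at least $\varepsilon^2/4$.

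By (4) and (5), the sums $\sum_{t\in F_i}\bar z_1[t]$ and $\sum_{t\in F_j}\bar u_2[t]$ have means at most $n^{-2/3+o(1)}$. With probability $1-o(1)$, both are at most $1/2$ and $u_1,u_2,z_2$ are light.

Suppose that all these events occur. Then
$$\Delta_1\le\tilde u_1+z_1\mathbf 1_{F_i},\qquad\Delta_2\le\tilde z_2+u_2\mathbf 1_{F_j}.$$
Since $w(u+z,S)\ge(1-\|z\|_1)w(u,S)$, we get $w_1\ge w(\tilde u_1,S_{-i})/2$ and $w_2\ge w(\tilde z_2,S_{-i})/2$. By Lemma 4, each $w_x$ is $L$-self-bounded, where a device is removed by setting its codeword to zero. Lemma 6 with $\phi=1$, $\phi=w_1$ and $\phi=w_2$ now gives (9). ∎

We measure the opportunities for an unnoticed change away from item $x$ by
$$Z_x\triangleq\sum_i\frac{\mathbf 1\{x_i=x\}}{\Pr(x_i=x)}\int_{\rm good}\frac{\psi_x\,w_{x'}}{m_{12}}\;\pi_i(du_{x'}\mid u_x=v_i),$$
where $\psi_x=\psi(\Delta_x,S_{-i}+u_0,\xi)$ and $\xi$ is an independent vector of standard exponentials. Since $\mathbb E_\xi\psi_x=w_x$, we have $\mathbb EZ_x=m$.

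To show that $Z_x$ concentrates, consider more generally a sum
$$H=\sum_i\int\psi(u,S_{-i}+u_0,\xi)\,w(u',S_{-i}+u_0)\;\nu_i\big(\zeta_i;d(u_0,u,u')\big),\tag{10}$$
where each kernel $\nu_i$ has mass at most $n^3$ and is supported on light $u,u'$. Let $H_i$ be the $i$th term. Let $H[t]$ be the sum (10) with the extra factor $\bar u[t]+\bar u'[t]$ in the integrand. Put
$$M=\max\{\max_iH_i,\ \max_tH[t]\}.$$

**Lemma 8.** For the sum (10), the quantity in Theorem 2 satisfies $V^+\le\mathcal O(L^4)MH+R$, where $\|R\|_q=o(1)$ for every fixed $q$. The same holds conditionally on any one $\zeta_i$, with $H_i$ omitted from the definition of $M$.

*Proof.* We have $H\le n^4$ and $\Pr(\max_t\xi[t]>L)\le Te^{-L}$, so this event can be absorbed in $R$. Assume that it does not occur.

By monotonicity, resampling $\zeta_j$ lowers $H$ by no more than deleting its $j$th term and setting $v_j=0$. Integrands smaller than $e^{-L}$ contribute at most $n^4e^{-L}$ to this decrease. By Lemma 4, the rest of the decrease is at most
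$$\Gamma_j\triangleq H_j+2L\sum_{i\ne j}\int\psi\,w\sum_t\big(\bar u[t]+\bar u'[t]\big)\frac{v_j^\circ[t]}{S_{-i}[t]}\,d\nu_i .$$
For fixed $i$ and $t$, the fractions sum over $j\ne i$ to at most $1$. Hence $\sum_j\Gamma_j\le5L^2H$. Each fraction is also at most $\min\{v_j^\circ[t],1\}$, and $v_j^\circ$ is light. Hence $\Gamma_j\le3L^2M$, and $\sum_j\Gamma_j^2\le15L^4MH$.

Replacing $\xi[t]$ by an independent copy $\xi'$ lowers each integrand by a fraction of at most $\min\{1,\xi'u[t]\}$. It therefore lowers $H$ by at most $(1+\xi')H[t]$. These coordinates contribute at most $5\sum_tH[t]^2\le10LMH$. Under conditioning on $\zeta_i$, the term $\Gamma_i$ is not needed. ∎

**Lemma 9.** $\operatorname{Var}Z_x=o(m^2)$ for $x=1,2$.

*Proof.* Let $\Lambda=\max_t\sum_i\bar v_i[t]\le n$. By (4) and the Chernoff bound, $\Lambda\le L$ except with probability $n^{-\omega(1)}$. Define two auxiliary families of sums of the form (10):
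$$X_i=\mathbf 1\{x_i=x\}\int_{\rm good}\frac{w_{x'}}{m_{x'}}\,\pi_i(du_{x'}\mid u_x=v_i),$$
$$Y_t=\sum_i\mathbf 1\{x_i=x\}\int_{\rm good}\bar\Delta_{x'}[t]\,\frac{\psi_x}{m_x}\,\pi_i(du_{x'}\mid u_x=v_i).$$

Given $\zeta_i$, the variable $X_i$ has mean at most $1$. By (8) and (9), its parameter in Lemma 8 satisfies $M\le n^{1-\varepsilon}(\ln^3n)/N\le1$.

The variable $Y_t$ has mean at most $\ln^3n$. Each of its terms is at most $1$, again by (8) and (9). Since $\Delta_x\le v_i$, its parameter satisfies $M\le1+\Lambda$.

For either $H=X_i$ or $H=Y_t$ and fixed $q\geq 2$, Theorem 2 and Lemma 8 give
$$\|H\|_q\le L+\mathcal O\big((L^5\|H\|_q+1)^{1/2}\big),$$
where the norm of $X_i$ is first taken given $\zeta_i$. Hence $\|H\|_q=\mathcal O(L^5)$. The maximum $\Theta$ of these at most $n^2$ variables satisfies $\|\Theta\|_q=\mathcal O(n^{2/q}L^5)$.

We return to $Z_x$. By (9), its $i$th term is at most $n^{1-\varepsilon}X_i/\varepsilon$, and
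$$Z_x[t]\le n^{1-\varepsilon}\big(\Lambda\max_iX_i+Y_t\big)/\varepsilon .$$
Its parameter thus satisfies $M\le n^{1-\varepsilon}(1+\Lambda)\Theta/\varepsilon$. Take $q=8/\varepsilon$. For large $n$, Theorem 2, Lemma 8 and the Cauchy–Schwarz inequality yield
$$\operatorname{Var}Z_x\le n^{1-\varepsilon/2}\|Z_x\|_2+o(1).$$
Since $\|Z_x\|_2\ge m=\Omega(n)$, we have $\operatorname{Var}Z_x=o(\mathbb EZ_x^2)$. The claim follows. ∎

Let $Q_a$ be the output law when exactly $a$ of the $N$ devices hold item $1$. It is well defined by (3).

**Proposition 2.** Under (3) and (4), there is $a<N$ with $\operatorname{TV}(Q_a,Q_{a+1})=o(1)$.

*Proof.* Let $A$ count the devices with item $1$, and let $A_{-i}$ omit device $i$. Write $y=y^\circ+y^\bullet$, where $y^\circ$ consists of the noise and the faded signals of the light codewords. Take
$$\xi[t]=\frac{|y^\circ[t]|^2}{1+\sum_iv_i^\circ[t]},$$
which has the required law and is independent of $(\zeta_i)$.

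For a good pair, device $i$ does not contribute to $y^\bullet$. For any measurable $\Phi$ with values in $[0,1]$, identity (6) therefore gives
$$\mathbb E[Z_x\Phi(y,A)]=\sum_i\int_{\rm good}\frac{d\pi_i}{m_{12}}\;\mathbb E\Big[w_1w_2\int f_{S_{-i}+u_0}(\eta)\,\Phi\big(\eta+y^\bullet,A_{-i}+\mathbf 1\{x=1\}\big)\,d\eta\Big].$$
The right side depends on $x$ only through the count. Hence
$$\mathbb E[Z_1\Phi(y,A)]=\mathbb E[Z_2\Phi(y,A+1)].$$
By Lemma 9, $\mathbb E|Z_x/m-1|=o(1)$. Thus $(y,A)$ and $(y,A+1)$ are within $o(1)$ in total variation.

With $b(a)=\Pr(A=a)$, this gives $\sum_{a<N}\|b(a+1)Q_{a+1}-b(a)Q_a\|_1=o(1)$. Comparing total masses gives $\sum_{a<N}|b(a+1)-b(a)|=o(1)$. By the triangle inequality,
$$\sum_{a<N}b(a)\|Q_{a+1}-Q_a\|_1=o(1).$$
Since $b(N)\le(1-\varepsilon)^N\to0$, the claim follows. ∎

### D. The Threshold

**Theorem 4.** Fix $\gamma\in(0,1)$. Every secure scheme with $T\le(1-\gamma)T_0$ has error at least $\gamma-o(1)$. When the first term of (1) is the larger, no power constraint is needed. When the second is the larger, security is not needed.

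*Proof.* *First term.* Fix the seed and $\varepsilon<\gamma/6$. Apply Lemma 3 and divide $y[t]$ by $\sqrt{b_t}$. Gaussian variances add. Hence, up to $o(1)$ in total variation, the noise together with the signals of $\mathcal J$ is unit noise plus an independent vector.

Choose $N=\lceil(1-\gamma)n/(1-6\varepsilon)\rceil$ devices outside $\mathcal J$. They satisfy (3) and (4), so Proposition 2 applies. Adding independent signals cannot increase total variation, so the remaining $n-N-|\mathcal J|$ devices may be given arbitrary items in $\{1,2\}$.

Let $P_a$ be the output law of the whole network for the histogram $(a,n-a,0,\dots,0)$. We have shown that $\operatorname{TV}(P_a,P_{a+1})=o(1)$ for at least $n-N-|\mathcal J|$ values of $a$. For disjoint decoding regions $\mathcal D_a$,
$$\sum_{a=0}^nP_a(\mathcal D_a)\le\int\max_adP_a\le1+\sum_{a<n}\operatorname{TV}(P_a,P_{a+1})\le N+o(n).$$
This bound is uniform in the seed. Averaging over the seed and over $a$, the error is at least $1-\frac{1-\gamma}{1-6\varepsilon}-o(1)$. Now let $\varepsilon\to0$.

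*Second term.* Here $\ln(d/n)=(1-o(1))\ln d$. Let the items form a uniformly random $n$-subset of $[d]$. The histogram then has entropy at least $n\ln(d/n)$.

We use the standard capacity argument for non-coherent fading [14]. The phase of $y[t]$ is uninformative, and $\ln|y[t]|^2=\ln S[t]+\ln\xi[t]$. The power constraint and Jensen's inequality give $\mathbb E\big|\ln|y[t]|^2\big|=\mathcal O(\ln n)$. A real variable $X$ has differential entropy at most $\ln(2e\,\mathbb E|X|)$, so
$$I(S[t];y[t])=h(\ln|y[t]|^2)-h(\ln\xi[t])\le\ell+\mathcal O(1).$$
The items and the seed affect $y$ only through $S$, and the channel is memoryless. Given the seed, $y$ therefore carries at most $T(\ell+\mathcal O(1))\le(1-\gamma+o(1))n\ln d$ nats about the histogram. Fano's inequality completes the proof. ∎

Theorems 3 and 4 together show that $T_0$ is the threshold for secure histogram estimation with vanishing error.

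## V. The Roles of Private Randomness and Keys

For one-hot messages, MVCS is secure in the sense of Definition 2, and each codeword is determined by the item and the seed. These two properties force a quadratic cost, whatever the measurement matrix and decoder.

**Proposition 3.** Let $n\ge4$ and $a=\lfloor n/2\rfloor$. A secure scheme in which every $\mu_{i,x}$ is a point mass has error at least $\frac12-\frac1a\sqrt{T/8}$.

*Proof.* Fix the seed. By (3), the vector $\Delta=v_{i,1}-v_{i,2}$ does not depend on $i$. If $k$ devices hold item $1$ and the others hold item $2$, then $S=S_k\triangleq S_0+k\Delta$. Positivity of $S_0$ and $S_n$ shows that $u_t=\Delta[t]/S_a[t]$ satisfies $|u_t|\le1/a\le1/2$. Therefore
$$D_{\rm KL}(P_{a+1}\|P_a)=\sum_t\big(u_t-\ln(1+u_t)\big)\le T/a^2.$$
Apply Pinsker's inequality and average over the seed. ∎

**Remark 2.** For $d=2$ and SNRs at least a constant $\rho$, $2n$ slots suffice without security. Use the seed to assign $n$ pairs of slots to the devices by a uniform permutation. A device with item $1$ sends energy $\rho n$ in both of its slots, and a device with item $2$ is silent. The AP counts the pairs in which some $|y[t]|^2$ exceeds $2\ln n$. Each pair is misread with probability $\mathcal O(n^{-2}\ln^2n)$, so the error vanishes. If the permutation is instead a key hidden from the AP, the same scheme reveals only the count. The factor $\ln n$ in (1) is thus the cost of obtaining security without keys.

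## VI. Conclusion

We determined, including the leading constant, the number of channel uses needed for keyless secure histogram estimation over the non-coherent W-MAC. Staircase coding attains the threshold $n\max\{(6/\pi^2)\ln n,\ \ln d/\ln\ln n\}$. Device-specific encoders cannot lower it, and its first term remains necessary at any transmit power.

The results are asymptotic. Our parameters were chosen to simplify the proof and are meaningful only for extremely large $n$, so practical designs would need separate optimization. Two theoretical questions also remain. First, the converse uses perfect security through (3), and we do not know whether a small statistical leakage lowers the threshold. Second, for superpolynomial $d$, we do not have a decoder that runs in time polynomial in $n$ and $\log d$.
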